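# The Computational Price of Occupancy Validity in Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginalized importance sampling (MIS) learns a policy from logged data by fitting the ratio of its occupancy to the data distribution. Rashidinejad et al. (2022) showed that MIS attains the $1/\sqrt N$ rate under single-policy concentrability once an augmented Lagrangian enforces *validity* of the learned occupancy. Their algorithm, CORAL, assumes a function class containing a validity witness for each candidate weight. In this paper, we ask whether this guarantee is attainable in polynomial time. The answer depends on a quantity that is statistically irrelevant: the largest $k$ such that *averages of up to $k$ candidates* also have witnesses. For weights bounded by $B_w$ and a constant horizon, we prove that the best suboptimality achievable in polynomial time is $\Theta(\min\{1,B_w/k\})$, unless $\mathsf{NP}=\mathsf{RP}$. In particular, under CORAL's assumptions ($k=1$), no efficient learner reaches a certain constant accuracy, even when transitions are known and regression over every class is easy. The matching algorithm is a new augmented Lagrangian method that uses only linear optimization and least-squares oracles. It attains the $1/\sqrt N$ rate once $k\gtrsim\sqrt N$.

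## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from a fixed log of transitions. A log rarely covers every policy, so much of the recent theory asks only that it cover an optimal one. This condition is called single-policy concentrability (Rashidinejad et al., 2021). With general function approximation, one would like both the statistical rate $1/\sqrt N$ and an algorithm that can be run. Version-space methods attain the rate, while their first tractable relaxations did not (Xie et al., 2021; Cheng et al., 2022).

MIS is a candidate for meeting both goals. It fits a weight $w$ from a class $\mathcal W$, treats $d_w=w\mu$ as an occupancy, and normalizes it into a policy $\pi_w$. Zhan et al. (2022) proved a $1/N^{1/6}$ rate for MIS with behavior regularization. Rashidinejad et al. (2022) identified what the regularizer is needed for: the claimed occupancy $d_w$ must not fall far below the true occupancy $d^{\pi_w}$. CORAL penalizes this mismatch directly and attains $1/\sqrt N$. To estimate the penalty, it assumes that a class $\mathcal U$ contains a specific function $u_w^\star$ for every $w\in\mathcal W$. We call this function the *witness* of $w$.

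CORAL is presented as a practical algorithm, but its guarantee concerns an exact solution of a max-min program in which $w$ also enters through $\pi_w$. The usual way to solve a max-min program with supervised-learning oracles is to mix candidates. A mixture, however, induces a new policy, for which the assumption supplies no witness. This leads to our question:

*How many witnesses does it take to enforce occupancy validity in polynomial time?*

### 1.1 Contributions and results

We say that $\mathcal U$ is *$k$-complete* if it contains the witness of every average of at most $k$ elements of $\mathcal W$. CORAL assumes $1$-completeness, and this already gives the $1/\sqrt N$ rate when computation is free.

**Hardness.** Our first result applies to all learners, including those that ignore MIS and output arbitrary policies. The formal statements are Theorems 1 and 2.

**Theorem (informal).** *Assume $\mathsf{NP}\ne\mathsf{RP}$ and fix $k$. There are instances that satisfy $k$-completeness and all of CORAL's assumptions, and have polynomial-time regression over every class, on which each polynomial-time learner has worst-case suboptimality $\Omega(\min\{1,B_w/k\})$. Learning remains hard from complete episodes of the uniform policy.*

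Thus a problem solvable with polynomially many samples cannot be reduced to supervised learning over its function classes. To our knowledge, no such gap was known for MIS.

**An efficient algorithm.** We then design an augmented Lagrangian that is affine in $w$ for each fixed critic. It needs witnesses only for small random samples from the current mixture. The formal statement is Theorem 3.

**Theorem (informal).** *Under $k$-completeness, Algorithm 1 makes $O(N^2)$ oracle calls and has suboptimality $O(B_w/k+B_w/\sqrt N)$.*

The two results match in $k$ and $B_w$. For $k\gtrsim\sqrt N$, our bound also improves on the form of CORAL's. It needs no transition class or dual-embedding class, saves a factor of the horizon, and pays $\log|\mathcal U|/N$ in place of its square root. Appendix A discusses further related work.

## 2 Background

**Markov decision process.** We consider a finite MDP $(\mathcal S,\mathcal A,P,r,\rho,\gamma)$ with rewards in $[0,1]$ and horizon $H=1/(1-\gamma)$. A policy $\pi$ has normalized discounted occupancy $d^\pi$ and value $J(\pi)=\mathbb E_{d^\pi}[r]$. We write $J^\star,V^\star,Q^\star$ for the optimal values, and $u(s,\pi)=\sum_a\pi(a|s)u(s,a)$.

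**Offline data.** The learner receives $N$ independent tuples $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim\mu$. It also receives $N$ independent initial states $s_i^0\sim\rho$. It knows the conditional distribution $\mu(a|s)$.

**Marginalized importance sampling.** For $w\ge0$, let $d_w(s,a)=w(s,a)\mu(s,a)$ and $d_w(s)=\sum_a d_w(s,a)$. The policy $\pi_w(a|s)$ is proportional to $w(s,a)\mu(a|s)$, and is uniform when all these products vanish. The Lagrangian is
$$L(w,v)=(1-\gamma)\mathbb E_\rho[v]+\mathbb E_\mu\big[w(s,a)\,(r+\gamma v(s')-v(s))\big],$$
and $\hat L$ denotes its empirical version.

**Validity witnesses.** Following Rashidinejad et al. (2022, Theorem 4), define
$$x_w(s)=\operatorname{clip}\Big(\frac{2d_w(s)}{d^{\pi_w}(s)}-2,\,-\frac1{4H},\,\frac1{4H}\Big),\qquad y_w=x_w+\frac{x_w^2}{4}.$$
Here $0/0=1$, and $c/0=\infty$ for $c>0$. The witness $u_w^\star$ is the Q-function of $\pi_w$ for the reward $y_w$. It satisfies $|u_w^\star|\le17/64$.

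Let $\mathcal W_k$ be the set of averages of at most $k$ elements of $\mathcal W$, with repetition allowed.

**Assumption $\mathrm A_k$.** The classes $\mathcal W$ and $\mathcal V$ are finite, with $|\mathcal W|\ge2$. Elements of $\mathcal W,\mathcal V,\mathcal U$ take values in $[0,B_w]$, $[-B_v,B_v]$, $[-\frac12,\frac12]$ respectively, where $B_v\ge1$. Moreover:

1. $V^\star\in\mathcal V$, and some $w^\star\in\mathcal W$ has $d_{w^\star}=d^{\pi^\star}$ for an optimal policy $\pi^\star$.
2. $u_w^\star\in\mathcal U$ for every $w\in\mathcal W_k$.

The first condition implies single-policy concentrability and $B_w\ge1$. CORAL assumes $\mathrm A_1$ and one more class. This is either a class $\mathcal P\ni P$, or a class $\mathcal Z$ containing the dual embeddings $-(1+u-\gamma\mathbb P^{\pi_{w^\star}}u)^{-1/2}$ for $u\in\mathcal U$, where $\mathbb P^\pi u(s,a)=\mathbb E[u(s',\pi)\mid s,a]$. The model-based guarantee is of order
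$$B_vB_wH^3\sqrt{\log(|\mathcal W||\mathcal V||\mathcal U||\mathcal P|/\delta)/N},\tag{1}$$
and the model-free guarantee is analogous.

**Oracles.** A *linear oracle* maximizes a given linear combination of function values over a class. A *least-squares oracle* minimizes a nonnegatively weighted sum of squares of affine functions of such values, to additive accuracy $1/N$.

**Notation.** We write $|\mathcal U|$ for the size of a smallest $1/N$-net of $\mathcal U$ in the sup norm, and $[m]=\{1,\dots,m\}$. The symbol $\lesssim$ hides absolute constants.

## 3 Hardness of enforcing occupancy validity

### 3.1 Performance lower bound for efficient learners

In this section, a learner receives an $n$-bit description of the function classes and may draw samples at unit cost. It outputs a randomized program for a policy, which may depend on the history. The running time includes the time this program takes to choose its first action.

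**Theorem 1 (Hardness under $k$-completeness).** *Fix integers $k\ge1$ and $B_w\ge8$. There is a family of instances with $\gamma=1/2$ and known $P,\rho$ for which the following statements hold.*

*(I) Every instance satisfies $\mathrm A_k$ with $|\mathcal V|=1$, $B_v=2$ and $\log|\mathcal W|=O(n)$. The class $\mathcal U$ is a box of dimension $O(n)$. The additional assumptions of both versions of CORAL hold.*

*(II) Every efficiently computable loss $\sum_i\ell_i(w(s_i,a_i))$ can be minimized over $\mathcal W$ in polynomial time. The linear oracles for $\mathcal W,\mathcal V$ and the least-squares oracle for $\mathcal U$ run in polynomial time.*

*(III) Unless $\mathsf{NP}=\mathsf{RP}$, no learner running in time $\operatorname{poly}(n)$ achieves*
$$\mathbb E[J^\star-J(\hat\pi)]\le2^{-16}\min\{1,B_w/k\}$$
*on every instance. Under the randomized exponential time hypothesis, the same holds for time $2^{n^{1-c}}$, for every $c>0$.*

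The constants in $O(n)$ depend on $k$. By (1), or by Proposition 1 below, $\operatorname{poly}(n,1/\epsilon)$ samples suffice for accuracy $\epsilon$ on these instances. The obstacle is therefore computational. The proof is in Appendix B.2.

### 3.2 Example: which branch is covered?

Our construction extends an example of Zhan et al. (2022). The agent chooses between two branches of equal optimal value, and one of them leads to uncovered states. We hide those states in a large block, so that the data look the same on both branches. The only evidence about the safe branch is then the assumption that $\mathcal W$ contains a valid weight for it.

Each branch tests a labeling of a label cover instance. A candidate weight acts according to the label at one end of a random edge. It claims to arrive where the label at the other end predicts. The claim is valid when the labeling satisfies all edges.

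On the unsafe branch, even a list of $k$ labelings fails most tests. The true flow into the hidden block then exceeds the claimed flow at *every* state, whether covered or not. The clipping in $x_w$ saturates, so the witness is constant on the block. A small class $\mathcal U$ therefore exposes every such mixture, while revealing nothing about which states are covered.

### 3.3 Logged trajectories

The distribution $\mu$ in Theorem 1 is not the occupancy of a policy. A slightly longer horizon removes this feature, with $P$ now unknown. The proof is in Appendix B.3.

**Theorem 2 (Hardness with trajectory data).** *Fix $k\ge1$. There is a family of instances with $H=\lceil\log^2n\rceil$ in which $\mu$ is the occupancy of the uniform policy. They satisfy $\mathrm A_k$ with $B_w=32k$ and $B_v=H$, and the assumptions of model-free CORAL. The class sizes and oracles are as in Theorem 1. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner achieves expected suboptimality $2^{-12}/H$ on every instance, even from complete episodes.*

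## 4 An oracle-efficient augmented Lagrangian

### 4.1 A validity penalty that is affine in the weights

For a critic $g:\mathcal S\to[-\frac12,\frac12]$, put $z_i=g(s_i)-\gamma g(s_i')$ and $z_i^0=(1-\gamma)g(s_i^0)$. Define
$$\hat\Psi_\lambda(w,g)=\frac1N\sum_{i=1}^N\Big[w(s_i,a_i)\,(z_i-\lambda z_i^2)-z_i^0-\lambda(z_i^0)^2\Big].\tag{2}$$
The linear terms test the Bellman flow equation against $g$. The quadratic terms charge the critic for its variance.

For fixed $g$, this expression is affine in $w$. For fixed $w$, maximizing it over $g=u(\cdot,\pi_w)$ amounts to minimizing
$$\sum_i w(s_i,a_i)\Big(z_i-\frac1{2\lambda}\Big)^2+\Big(z_i^0+\frac1{2\lambda}\Big)^2,$$
which is a least-squares problem in $u$. Throughout, we set
$$\lambda=\frac1{40H},\qquad\kappa=5B_vH.$$

We first record what this penalty achieves when computation is free.

**Proposition 1 (Exhaustive search).** *Under $\mathrm A_1$, let $\hat w$ maximize $\min_{v\in\mathcal V}\hat L(w,v)-\kappa\sup_{u\in\mathcal U}\hat\Psi_\lambda(w,u(\cdot,\pi_w))$ over $\mathcal W$. With probability at least $1-\delta$,*
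$$J^\star-J(\pi_{\hat w})\lesssim B_vB_w\left(\sqrt{\frac{\log(|\mathcal W||\mathcal V|/\delta)}N}+\frac{H^2\log(|\mathcal W||\mathcal U|/\delta)}N\right).$$

### 4.2 The sampled augmented Lagrangian

Algorithm 1 runs online gradient ascent over $\operatorname{conv}(\mathcal W)$. It identifies a weight with its values on the data, using the inner product $\langle w,w'\rangle=\frac1N\sum_iw_iw_i'$. Each iterate $\bar w_t$ is stored as an explicit convex combination. Since $\bar w_t$ may have no witness, the critic is trained on a sample of $k$ of its components.

**Algorithm 1: Sampled augmented Lagrangian**

**Inputs:** the data, classes $\mathcal W,\mathcal V,\mathcal U$, and an integer $k$.

Replace $k$ by $\min\{k,\lceil\sqrt{N/\log|\mathcal W|}\rceil\}$. Set $\eta=B_w/(3\kappa\sqrt N)$ and pick $\bar w_1\in\mathcal W$. For $t=1,\dots,N$:

1. Draw $k$ independent components of $\bar w_t$ according to their coefficients. Let $w_t$ be their average.
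2. Find $v_t\in\arg\min_{v\in\mathcal V}\hat L(\bar w_t,v)$.
3. Find $u_t\in\mathcal U$ maximizing $\hat\Psi_\lambda(w_t,u(\cdot,\pi_{w_t}))$ to within $1/N$. Put $\hat g_t=u_t(\cdot,\pi_{w_t})$.
4. Define the affine function $F_t(w)=\hat L(w,v_t)-\kappa\hat\Psi_{\lambda/4}(w,\hat g_t)$. Put $\omega=\bar w_t+\eta\nabla F_t$ and $\bar w=\bar w_t$.
5. Find $w'\in\arg\max_{w\in\mathcal W}\langle\omega-\bar w,w\rangle$. If $\langle\omega-\bar w,w'-\bar w\rangle>B_w^2/N$, replace $\bar w$ by $\bar w+(w'-\bar w)/N$ and repeat this step. Otherwise set $\bar w_{t+1}=\bar w$.

**Return:** the policy $\hat\pi$ that draws $t$ uniformly at the start of an episode and follows $\pi_{w_t}$.

### 4.3 Performance upper bound

**Theorem 3 (Suboptimality of Algorithm 1).** *Assume $\mathrm A_k$, where it suffices that $w^\star\in\operatorname{conv}(\mathcal W)$. Algorithm 1 makes $O(N^2)$ linear oracle calls and $N$ least-squares oracle calls. With probability at least $1-\delta$,*
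$$J^\star-J(\hat\pi)\lesssim B_vB_wH^2\left(\frac1k+\sqrt{\frac{\log(|\mathcal W||\mathcal V|/\delta)}N}+\frac{\log(|\mathcal U|/\delta)}N\right).$$

The proof is in Appendix C. Take $H=B_v=2$, polynomial-time oracles, and classes of polynomial log-size. Theorem 3 then gives suboptimality $O(\min\{1,B_w/k\})$ in polynomial time. By Theorem 1, this is optimal up to an absolute constant.

If the weight class is itself the polytope $\operatorname{conv}(\mathcal W)$, CORAL's completeness assumption for that class gives $k$-completeness for every $k$. In this case, Algorithm 1 attains the $1/\sqrt N$ rate with no additional completeness.

The quadratic terms in (2) are used twice. A first-order analysis would pay $1/\sqrt k$ for sampling and $\sqrt{k\log|\mathcal W|/N}$ for uniform convergence over $\mathcal W_k$. Balancing these gives only $1/N^{1/4}$. The quadratic terms square both errors. This suffices because, as Rashidinejad et al. (2022) observed, an occupancy only has to be valid up to a constant factor on most states.

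## 5 Discussion

We determined how much completeness is needed to enforce occupancy validity efficiently. Witnesses for individual candidates suffice statistically. For accuracy $\epsilon$ in polynomial time at a constant horizon, witnesses for mixtures of order $B_w/\epsilon$ candidates are necessary and sufficient.

Our lower bounds are worst-case statements in which $k$ is fixed and the instance grows. They do not match the horizon dependence of Theorem 3. It remains open whether a similar law holds for other witnesses, such as the sign functions of Ozdaglar et al. (2023).

## A Related work

### A.1 Efficient offline RL under partial coverage

Ozdaglar et al. (2023) obtain the $1/\sqrt N$ rate when a class contains the sign of the flow residual of each candidate. Their program is convex when the weight class is convex. Zhu et al. (2023) and Ko et al. (2025) obtain the same rate with no-regret policy oracles. They assume that the Q-function of every policy such an oracle may output is realizable.

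Ko et al. also note that CORAL is not oracle-efficient as stated. Theorem 1 shows that, under its assumptions, no other algorithm reduces to regression either. Theorem 3 allows nonconvex weight classes and quantifies how much of their convex hull needs witnesses.

### A.2 Lower bounds

Dann et al. (2018) show that a particular online algorithm is NP-hard to implement. Kane et al. (2022) prove a computational-statistical gap for online RL with linear optimal values. Golowich et al. (2024) separate online exploration from regression under a cryptographic assumption. They also show that, in their model, offline RL with all-policy concentrability does reduce to regression.

Hiding a random subset in a large block comes from statistical lower bounds (Foster et al., 2021; Liu et al., 2026). Lengthening the horizon to handle trajectory data follows Jia et al. (2024) and Liu et al. (2026). We use a gap version of the promise problem of Even et al. (1984). Testing short lists of labels is a standard device from set cover reductions (Lund and Yannakakis, 1994).

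### A.3 Techniques for the upper bound

Quadratic offsets give fast rates in regression (Liang et al., 2015) and in minimax estimation (Dikkala et al., 2020; Uehara et al., 2021). Lemma 3 uses a total-variance argument as in Azar et al. (2013). Lemma 5 is a form of Maurey's sampling argument, related to the $1/k$ approximation of mixtures by Li and Barron (1999). Lemma 6 is online gradient ascent (Zinkevich, 2003) with approximate Frank–Wolfe projections; see also Garber and Kretzu (2022).

## B Proofs for the lower bounds

### B.1 Construction

A *label cover* instance consists of a bipartite multigraph and, for each edge $e=(i,j)$, a map $\phi_e:[q]\to\{0,\dots,q\}$. A labeling $\sigma$ assigns an element of $[q]$ to each vertex. It satisfies $e$ if $\phi_e(\sigma(i))=\sigma(j)$. The *value* of the instance is the largest fraction of edges satisfied by one labeling.

**Fact** (Arora et al., 1998; Raz, 1998; with the size bound of Moshkovitz and Raz, 2010). *For each constant $\epsilon_0>0$, there are a constant $q$ and a polynomial-time map from 3-CNF formulas of size $m$ to label cover instances of size $m^{1+o(1)}$. Satisfiable formulas map to value $1$, and unsatisfiable formulas to value at most $\epsilon_0$.*

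Take $\epsilon_0=1/(8k)$. Let $I_0,I_1$ be instances of total bit length $n$, such that $I_{b^\star}$ has value $1$ and $I_{1-b^\star}$ has value at most $1/(8k)$. Set
$$M=8k,\qquad\mathcal A=[M],\qquad K=4^n,\qquad\theta=\min\{1,B_w/(16k)\}.$$

**States.** There are a root $o$ and an absorbing state $\bot$. Each branch $b\in\{0,1\}$ has three sets of states:

- $Q_b$ consists of all $(b,e,h)$, where $e$ is an edge of $I_b$ and $h:\{0,\dots,q\}\to[M]$ is any map.
- $C_b$ consists of all $(b,e,h,t)$ with $t\in[M]$.
- $G_b$ is a block of $K$ states.

The number of maps $h$ is constant, so only $O(n)$ states lie outside the blocks.

**Transitions.** Let $\rho(o)=\theta$ and $\rho(\bot)=1-\theta$.

- At $o$, an action of parity $b$ leads to a uniform state of $Q_b$.
- At $(b,e,h)$, action $t$ leads to $(b,e,h,t)$.
- From $C_b$, the agent moves to a uniform state of $G_b$ with probability $1/4$ under an even action, and with probability $1$ under an odd action. Otherwise it moves to $\bot$.
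- From $G_b$, it moves to $\bot$.

**Rewards.** The hidden parameters are a set $\Theta\subset G_{1-b^\star}$ of size $K/4$ and a bit $\beta$. In $\Theta$, actions of parity $\beta$ pay $0$. All other rewards equal $1$. Hence $V^\star\equiv2$ and $J^\star=1$.

**Data distribution.** Let $\mu_0$ give mass $1/8$ to each of $\{o\},\{\bot\},Q_0,Q_1,C_0,C_1,G_0,G_1$. It is uniform within each set and over actions. The data distribution $\mu$ is the same, except that the mass of $G_{1-b^\star}$ is uniform on $G_{1-b^\star}\setminus\Theta$.

**Function classes.** For each $b$ and each labeling $\sigma$ of $I_b$, the class $\mathcal W$ contains the following weight. Here $e=(i,j)$.

| State $s$ | $w_{b,\sigma}(s,a)$ |
|---|---|
| $o$ | $8\theta\cdot\mathbb 1\{a\text{ has parity }b\}$ |
| $(b,e,h)$ | $2\theta M\cdot\mathbb 1\{a=h(\phi_e(\sigma(i)))\}$ |
| $(b,e,h,t)$ | $2\theta M\cdot\mathbb 1\{t=h(\sigma(j)),\ a\text{ even}\}$ |
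| in $G_b$ | $\theta/8$ |
| $\bot$ | $8-57\theta/8$ |
| in branch $1-b$ | $0$ |

Let $\mathcal V$ contain only the constant $2$. Let $\mathcal U$ contain all functions into $[-\frac13,\frac13]$ that are constant on $G_0\times\mathcal A$ and on $G_1\times\mathcal A$. The learner is given $(I_0,I_1)$, which determines $P$, $\rho$ and all the classes.

### B.2 Proof of Theorem 1

We use two lemmas, proved at the end of this subsection.

**Lemma 1 (Completeness).** *For every $\Theta$ and $\beta$, the instance satisfies $\mathrm A_k$.*

**Lemma 2 (A good policy reveals the safe branch).** *Suppose a learner uses at most $N$ samples and has expected suboptimality at most $\theta/4096$ for all $\Theta,\beta$. Run it on data from $\mu_0$ with all rewards equal to $1$. Then its action at $o$ has parity $b^\star$ with probability at least $7/8-N^2/K$.*

**Part (I).** Lemma 1 gives $\mathrm A_k$, and the sizes follow from the construction. For model-based CORAL, take $\mathcal P=\{P\}$. For model-free CORAL, take $\mathcal Z$ to be the box of block-constant functions into $[-2,-\frac12]$. This class suffices because, for $u\in\mathcal U$, the function $1+u-\gamma\mathbb P^{\pi_{w^\star}}u$ is block-constant and lies in $[\frac13,\frac53]$.

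**Part (II).** For fixed $b$, each value $w_{b,\sigma}(s,a)$ depends on the label of at most one vertex. A sum of pointwise losses therefore separates over vertices. We minimize each part over its $q$ labels, then choose the better $b$. The class $\mathcal V$ is a singleton. Least squares over $\mathcal U$ is a convex quadratic program in $O(n)$ variables.

**Part (III).** Suppose such a learner exists. Note that $2^{-16}\min\{1,B_w/k\}\le\theta/4096$. Its sample size is at most its running time, so $N^2/K\to0$.

Data from $\mu_0$ can be generated from $(I_0,I_1)$ alone, up to negligible sampling error. By Lemma 2, we can thus find $b^\star$ with probability at least $3/4$ for all large $n$. Small instances are solved by enumeration. Majority voting makes the error exponentially small.

Now take a 3-CNF formula and fix its variables one at a time. At each step, apply the Fact to the two restrictions of the current formula. Run the above procedure with a clock, and assign the bit it returns, or $0$ if it returns none.

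If both restrictions are satisfiable, either answer preserves satisfiability. If exactly one is, the procedure selects it with high probability. Accept only if the final assignment satisfies the formula. A polynomial-time learner thus puts 3-SAT in $\mathsf{RP}$. A learner running in time $2^{n^{1-c}}$ gives randomized time $2^{o(m)}$, because $n\le m^{1+o(1)}$. ∎

*Proof of Lemma 1.* All weights lie in $[0,B_w]$, since $2\theta M=16k\theta\le B_w$ and $B_w\ge8$.

Let $\sigma^\star$ satisfy every edge of $I_{b^\star}$, and put $w^\star=w_{b^\star,\sigma^\star}$. From $(b^\star,e,h)$, its policy moves to $(b^\star,e,h,h(\sigma^\star(j)))$ and plays an even action there. Its occupancies of $o,Q_{b^\star},C_{b^\star},G_{b^\star},\bot$ are
$$\frac\theta2,\quad\frac\theta4,\quad\frac\theta8,\quad\frac\theta{64},\quad1-\frac{57\theta}{64}.$$
Dividing its state-action occupancy by $\mu$ gives exactly the table. The policy never enters $\Theta$, so it is optimal.

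Now let $w\in\mathcal W_k$. For $s\in G_b$, we have $u_w^\star(s,a)=y_w(s)+\gamma u_w^\star(\bot,\pi_w)$. Since $17/64<1/3$, it suffices to show that $x_w$ is constant on each $G_b$.

Let $\alpha$ be the fraction of the components of $w$ that belong to branch $b$. If $\alpha=0$, both $d_w$ and $d^{\pi_w}$ vanish on $G_b$. If $b=b^\star$, both are uniform on $G_b$.

It remains to treat $b=1-b^\star$, with components $\sigma_1,\dots,\sigma_l$ for some $1\le l\le k$. From $o$, the policy $\pi_w$ enters $Q_b$ with probability $\alpha$. At the uniformly drawn state $(b,e,h)$, it plays $t=h(\phi_e(\sigma_\iota(i)))$, where $\iota$ is uniform on $[l]$ and independent of $(e,h)$.

Call the next state *claimed* if $t=h(\sigma_{\iota'}(j))$ for some $\iota'\in[l]$. Using $\sigma_\iota$ on the left and $\sigma_{\iota'}$ on the right defines a labeling, so $\phi_e(\sigma_\iota(i))=\sigma_{\iota'}(j)$ has probability at most $1/(8k)$. Two distinct labels collide under $h$ with probability $1/M$. A union bound over $\iota'$ gives
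$$\Pr(\text{claimed})\le k\Big(\frac1{8k}+\frac1M\Big)=\frac14.$$

At a claimed state, $\pi_w$ plays an even action. At an unclaimed state, $w$ vanishes and $\pi_w$ is uniform, so it enters $G_b$ with probability $5/8$. Therefore
$$\Pr(\text{enter }G_b\mid\text{enter }Q_b)\ge\frac14\cdot\frac14+\frac34\cdot\frac58\ge\frac12.\tag{3}$$

It follows that $d^{\pi_w}(s)\ge\alpha\theta/(32K)$ for every $s\in G_b$. On this block, $d_w(s)$ equals $\alpha\theta/(48K)$ outside $\Theta$ and $0$ inside it. Hence $d_w/d^{\pi_w}\le2/3$ on all of $G_b$, and $x_w\equiv-1/(4H)$ there. ∎

*Proof of Lemma 2.* Draw $\Theta$ and $\beta$ independently and uniformly. Let $\nu$ be the probability that the learner, run on data from $\mu$, takes the wrong branch at $o$.

After that choice, any policy enters $G_{1-b^\star}$ at time $3$ with probability at least $1/4$. Given entry, it lands in $\Theta$ with probability $1/4$. The data contain no reward from $\Theta$, so its action there is independent of $\beta$ and pays $0$ with probability $1/2$. Time $3$ has weight $(1-\gamma)\gamma^3=1/16$. The expected suboptimality is therefore at least $\theta\nu/512$, which gives $\nu\le1/8$.

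The two data laws differ only in the states $s_i$ drawn from $G_{1-b^\star}$. Under either law, these states are distinct with probability at least $1-N^2/K$. Given distinctness, and after averaging over $\Theta$, they form a uniform tuple of distinct states of the block. The total variation distance is thus at most $N^2/K$. ∎

### B.3 Proof of Theorem 2

We modify the construction. Set $\theta=1$ and $\gamma=1-1/H$, where $n$ is large.

**Transitions and rewards.** Replace each $G_b$ by layers $G_b^1,\dots,G_b^H$ of size $K$. Transitions from $C_b$ enter $G_b^1$ with the same probabilities as before, and the last layer leads to $\bot$. On branch $b^\star$, every action in an earlier layer leads to a uniform state of the next layer.

On the other branch, layer $l$ has a hidden subset $\Theta_l$ of size $2^{-l-1}K$. For $l<H$, an even action in $\Theta_l$ leads to a uniform state of $\Theta_{l+1}$. All other state-action pairs in layer $l$ lead to a uniform state of the next layer outside $\Theta_{l+1}$.

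In the layers, even actions pay $1$ and odd actions pay $0$. The one exception is that these payoffs are swapped in $\Theta_H$ when $\beta=1$. All other states pay $1$. Hence $V^\star\equiv H$.

**Data distribution.** Under the uniform policy, a trajectory that enters the layers of the unsafe branch visits $\Theta_l$ with probability $2^{-l-1}$. Its occupancy $\mu$ is therefore uniform on each layer and does not depend on the hidden parameters. It enters the layers of each branch with probability $5/16$.

**Function classes.** In the first three rows of the table, replace the coefficients by $2$, $2M$ and $4M$. On the layers of branch $b$, use $\frac85\mathbb 1\{a\text{ even}\}$.

A policy that enters the layers with probability $f$ has $d^\pi(\bot)=\gamma^3(1-f+f\gamma^H)$. Comparing $f=1/4$ with $f=5/8$, we use the weight $(6+2\gamma^H)/(3+5\gamma^H)\le2$ at $\bot$. Then $w_{b^\star,\sigma^\star}$ is again the density ratio of an optimal policy, and all weights are at most $4M=32k$.

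Let $\mathcal V$ contain only the constant $H$. Define $\mathcal U$ and $\mathcal Z$ as before, with layers in place of blocks. The arguments for $\mathcal Z$ and for the oracles are unchanged.

**Completeness.** By backward induction, $u_w^\star$ is constant on each $G_b^l\times\mathcal A$ if $x_w$ is constant on each layer. Again, only the unsafe branch with $\alpha>0$ needs an argument.

There, $\pi_w$ plays even actions in the layers. Given entry, it is uniform on $\Theta_l$ with probability $1/4$, and uniform on the rest of layer $l$ otherwise. Each state of the layer thus has conditional probability at least $3/(4K)$. By (3), it is visited with probability at least $3\alpha/(8K)$, while $w$ claims $\alpha/(4K)$. The ratio is at most $2/3$, so $x_w\equiv-1/(4H)$ on these layers.

**Reduction.** Draw the hidden sets and $\beta$ independently and uniformly. Let $D'$ be the $N$ observed episodes with rewards computed as if $\beta=0$. Then $D'$ is independent of $\beta$, and differs from the true data with probability at most $N2^{-H}$. Let $\nu$ be the probability that the learner takes the wrong branch when run on $D'$.

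After that choice, it reaches $\Theta_1$ with probability at least $1/16$. From there, it either plays an odd action before layer $H$, or reaches $\Theta_H$ and must guess $\beta$. So it receives a zero reward by time $H+2$ with conditional probability at least $1/2$. Since $\gamma^{H+2}\ge1/16$, the expected suboptimality on the true data is at least
$$\frac{\nu}{512H}-N2^{-H}.$$
For $N=\operatorname{poly}(n)$, suboptimality $2^{-12}/H$ therefore forces $\nu\le1/8+o(1)$.

Finally, compare $D'$ with episodes from the MDP in which both branches have uniform layer transitions and no swap. This MDP can be simulated from $(I_0,I_1)$. Condition on everything except the hidden sets and the identities of the states visited in the layers. In each layer, these states are independent uniform draws from $\Theta_l$ or from its complement. When they are distinct, averaging over $\Theta_l$ makes them a uniform distinct tuple, as in the comparison MDP.

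The total variation distance is thus at most $HN^22^{H+2}/K=o(1)$. We can therefore find $b^\star$ with probability at least $3/4$, and we conclude as in Theorem 1. ∎

## C Proofs for the upper bounds

### C.1 Proofs of Proposition 1 and Theorem 3

Write $g_w=u_w^\star(\cdot,\pi_w)$. With $z$ and $z^0$ as in Section 4.1, define
$$\ell(w,g)=\mathbb E[wz-z^0],\qquad\mathcal E(w,g)=\mathbb E[wz^2+(z^0)^2].$$
We measure the invalidity of $w$ by
$$\Phi(w)=\sum_s|d_w(s)-d^{\pi_w}(s)|\,|y_w(s)|.$$

We use four lemmas, proved in Appendix C.2. The first shows that the variance of a witness is controlled by the violation it detects.

**Lemma 3 (Properties of the witness).** *For every $w\ge0$:*

*(I) $\ell(w,g_w)=\Phi(w)$ and $\mathcal E(w,g_w)\le13H\,\Phi(w)$.*

*(II) $J^\star-J(\pi_w)\le2\big(J^\star-L(w,V^\star)\big)+\kappa\,\Phi(w)$.*

**Lemma 4 (Empirical and population closeness).** *There are*
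$$\epsilon_1\lesssim B_vB_w\sqrt{\frac{\log(|\mathcal W||\mathcal V|/\delta)}N},\qquad\epsilon_2\lesssim B_wH\,\frac{k\log|\mathcal W|+\log(|\mathcal U|/\delta)}N$$
*such that the following statements hold with probability at least $1-\delta/2$.*

*(I) $|\hat L(w,v)-L(w,v)|\le\epsilon_1$ for all $w\in\operatorname{conv}(\mathcal W)$ and $v\in\mathcal V$.*

*(II) $\hat\Psi_{\lambda/4}(w^\star,u(\cdot,\pi_w))\le\epsilon_2$ for all $w\in\mathcal W_k$ and $u\in\mathcal U$.*

*(III) $\hat\Psi_\lambda(w,g_w)\ge\Phi(w)/2-\epsilon_2$ for all $w\in\mathcal W_k$.*

**Lemma 5 (Sampling).** *Fix the data and $\bar w\in\operatorname{conv}(\mathcal W)$. Let $w$ be the average of $k$ independent components of $\bar w$. There is a random variable $R\in[0,2B_w]$ with $\mathbb ER\le B_w/(\lambda k)$ such that*
$$\hat\Psi_\lambda(w,g)\le\hat\Psi_{\lambda/4}(\bar w,g)+R\qquad\text{for all }g\text{ with }|g|\le\tfrac12.$$

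**Lemma 6 (Regret).** *Step 5 makes $O(N)$ oracle calls per round. For every $w\in\operatorname{conv}(\mathcal W)$,*
$$\frac1N\sum_{t=1}^N\big(F_t(w)-F_t(\bar w_t)\big)\le\frac{6\kappa B_w}{\sqrt N}.$$

Condition on the event of Lemma 4. Since $d_{w^\star}$ satisfies the flow equations, $L(w^\star,v)=J^\star$ for every $v$.

**Proof of Proposition 1.** We have $\hat\Psi_\lambda\le\hat\Psi_{\lambda/4}$. By Lemma 4 with $k=1$, the objective at $w^\star$ is therefore at least $J^\star-\epsilon_1-\kappa\epsilon_2$.

Choosing $v=V^\star$ and $u=u_{\hat w}^\star$ shows that the objective at $\hat w$ is at most $L(\hat w,V^\star)-\kappa\Phi(\hat w)/2+\epsilon_1+\kappa\epsilon_2$. Comparing the two bounds and applying Lemma 3(II) gives $J^\star-J(\pi_{\hat w})\le4(\epsilon_1+\kappa\epsilon_2)$. ∎

**Proof of Theorem 3.** Let $k$ denote the value that the algorithm uses. Since $w_t\in\mathcal W_k$, its witness belongs to $\mathcal U$. Apply Lemma 4(III), the choice of $u_t$, and Lemma 5 in turn:
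$$\frac{\Phi(w_t)}2\le\hat\Psi_\lambda(w_t,\hat g_t)+\epsilon_2+\frac1N\le\hat\Psi_{\lambda/4}(\bar w_t,\hat g_t)+R_t+\epsilon_2+\frac1N.$$

Let $D_t=L(\bar w_t,V^\star)-L(w_t,V^\star)$. Given the data and the earlier rounds, it has mean zero, and $|D_t|\le B_vB_w$. By Lemma 4(I) and the choice of $v_t$,
$$L(w_t,V^\star)\ge\hat L(\bar w_t,v_t)-\epsilon_1-D_t.$$

Parts (I) and (II) of Lemma 4 also give $F_t(w^\star)\ge J^\star-\epsilon_1-\kappa\epsilon_2$. Substituting these three bounds into Lemma 3(II) yields
$$\frac{J^\star-J(\pi_{w_t})}2\le F_t(w^\star)-F_t(\bar w_t)+2\epsilon_1+2\kappa\epsilon_2+\frac\kappa N+D_t+\kappa R_t.$$

By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
$$\frac1N\sum_t(D_t+\kappa R_t)\lesssim\frac{\kappa B_w}{\lambda k}+\kappa B_w\sqrt{\frac{\log(2/\delta)}N}.$$
Averaging over $t$ and using Lemma 6, we obtain
$$J^\star-J(\hat\pi)\lesssim B_vB_wH^2\left(\frac1k+\frac{k\log|\mathcal W|+\log(|\mathcal U|/\delta)}N+\sqrt{\frac{\log(|\mathcal W||\mathcal V|/\delta)}N}\right).$$

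We may assume $\log|\mathcal W|\le N$, since the theorem is otherwise trivial. The truncation of $k$ then gives $k\log|\mathcal W|/N\le2\sqrt{\log|\mathcal W|/N}$. It increases $1/k$ by at most $\sqrt{\log|\mathcal W|/N}$. This proves the bound, and the oracle count follows from Lemma 6. ∎

### C.2 Proofs of the lemmas

*Proof of Lemma 3.* Write $m(s)=d_w(s)$, $p(s)=d^{\pi_w}(s)$, $x=x_w$, $y=y_w$ and $g=g_w$. Let $\mathsf P$ be the state transition operator of $\pi_w$, so that $g=y+\gamma\mathsf Pg$. All sums are over states.

Since $|x|\le1/4$, the function $y$ has the sign of $m-p$, and $\frac{15}{16}|x|\le|y|\le\frac{17}{16}|x|$. We also have $p|x|\le2|m-p|$. If $m>2p$ or $p>2m$, then $|x|=1/(4H)$. These facts give
$$\sum py^2\le\frac{17}8\Phi(w),\qquad\sum\big[(m-2p)_++(p-2m)_+\big]\le\frac{64}{15}H\Phi(w).\tag{4}$$

(I) Using $d_w(s,a)=m(s)\pi_w(a|s)$, we have
$$\ell(w,g)=\sum m\,(g-\gamma\mathsf Pg)-(1-\gamma)\mathbb E_\rho g=\sum(m-p)\,y=\Phi(w).$$

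Let $Z(s)=\mathbb E_{\pi_w}[z^2\mid s]$. Then $0\le Z\le1$ and $Z=2gy-g^2+\gamma^2\mathsf P(g^2)$. The flow equation for $p$ gives
$$\gamma\sum p\,\mathsf P(g^2)+(1-\gamma)\mathbb E_\rho g^2=\sum pg^2.$$
Both terms on the left are nonnegative. Hence $\sum pZ\le\sum p\,(2gy-g^2/H)$ and $\mathbb E(z^0)^2\le\sum pg^2/H$.

Finally, $\sum mZ\le2\sum pZ+\sum(m-2p)_+$, and $4gy-g^2/H\le4Hy^2$. With (4), this gives
$$\mathcal E(w,g)\le4H\sum py^2+\sum(m-2p)_+\le\Big(\frac{17}2+\frac{64}{15}\Big)H\Phi(w)\le13H\Phi(w).$$

(II) Let $\Delta(s)=V^\star(s)-Q^\star(s,\pi_w)$, which lies in $[0,B_v]$. The performance difference identity gives $J^\star-J(\pi_w)=\sum p\Delta$. The definition of $L$ gives $J^\star-L(w,V^\star)=\sum m\Delta$. Now use $p\le2m+(p-2m)_+$ and (4). ∎

*Proof of Lemma 4.* The summands of $\hat L$ are bounded by $4B_vB_w$. Hoeffding's inequality and a union bound prove (I) on $\mathcal W\times\mathcal V$. It extends to the convex hull because $\hat L-L$ is affine in $w$.

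Fix $w$ with values in $[0,B_w]$ and $g$ with $|g|\le1/2$. Put $X=wz-z^0$ and $Y=wz^2+(z^0)^2$. Then $|X|\le2B_w$ and $0\le Y\le2B_w$. By Cauchy–Schwarz, $X^2\le(w+1)Y\le2B_wY$.

For $\xi=\pm X+cY$ with $|c|\le1$, it follows that $|\xi|\le4B_w$ and $\xi^2\le8B_wY$. Take $\tau=\lambda/(32B_w)$. Since $e^a\le1+a+a^2$ for $|a|\le1$,
$$\mathbb Ee^{\tau\xi}\le\exp\Big(\tau\,\mathbb E\xi+\frac{\tau\lambda}4\,\mathbb EY\Big).$$
By Markov's inequality, with probability at least $1-\delta'$,
$$\frac1N\sum_i\xi_i\le\mathbb E\xi+\frac\lambda4\mathbb EY+\frac{32B_w\log(1/\delta')}{\lambda N}.\tag{5}$$

For (II), apply (5) with the weight $w^\star$ and $\xi=X-\lambda Y/4$. The flow equation gives $\mathbb EX=0$, so only the last term remains. Take a union bound over $\mathcal W_k$, which has at most $2|\mathcal W|^k$ elements, and over a $1/N$-net of $\mathcal U$. Passing from the net to $\mathcal U$ changes (2) by $O(B_w/N)$.

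For (III), apply (5) with $g=g_w$ and $\xi=-X+\lambda Y$. By Lemma 3(I),
$$\mathbb E\xi+\frac\lambda4\mathbb EY\le-\Phi(w)+\frac{5\lambda}4\cdot13H\Phi(w)\le-\frac{\Phi(w)}2.$$
A union bound over $\mathcal W_k$ finishes the proof. ∎

*Proof of Lemma 5.* Let $w_i$ and $\bar w_i$ be the values at the $i$th data point. Define
$$R_i=\max_{|z|\le1}\Big[(w_i-\bar w_i)z-\lambda\Big(w_i-\frac{\bar w_i}4\Big)z^2\Big],\qquad R=\frac1N\sum_iR_i.$$
The claimed inequality follows from (2), and $0\le R_i\le2B_w$.

If $\bar w_i=0$, then $w_i=0$ and $R_i=0$. Otherwise, we claim that $R_i\le(w_i-\bar w_i)^2/(\lambda\bar w_i)$.

- If $w_i\ge\bar w_i/2$, then $w_i-\bar w_i/4\ge\bar w_i/4$. Maximizing the resulting quadratic over all real $z$ gives the claim.
- If $w_i<\bar w_i/2$, then $R_i\le2\bar w_i$. The claimed bound is at least $\bar w_i/(4\lambda)\ge10\bar w_i$.

Each sampled component lies in $[0,B_w]$ and has mean $\bar w_i$. Hence $\mathbb E(w_i-\bar w_i)^2\le B_w\bar w_i/k$, which gives $\mathbb ER\le B_w/(\lambda k)$. ∎

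*Proof of Lemma 6.* The $i$th coordinate of $\nabla F_t$ is
$$r_i+\gamma v_t(s_i')-v_t(s_i)-\kappa\,(z_i-\lambda z_i^2/4).$$
Its absolute value is at most $3\kappa$, so $\|\eta\nabla F_t\|^2\le B_w^2/N$. The diameter of $\operatorname{conv}(\mathcal W)$ is at most $B_w$.

In Step 5, $\|\omega-\bar w\|^2$ starts at no more than $B_w^2/N$. Each update decreases it by more than $2B_w^2/N^2-B_w^2/N^2=B_w^2/N^2$. There are thus at most $N$ updates.

At termination, $\langle\omega-\bar w_{t+1},w-\bar w_{t+1}\rangle\le B_w^2/N$ for every $w\in\operatorname{conv}(\mathcal W)$. Therefore
$$\|\bar w_{t+1}-w\|^2\le\|\omega-w\|^2+\frac{2B_w^2}N\le\|\bar w_t-w\|^2-2\eta\big(F_t(w)-F_t(\bar w_t)\big)+\frac{3B_w^2}N.$$
Summing over $t$ gives $2\eta\sum_t\big(F_t(w)-F_t(\bar w_t)\big)\le4B_w^2$. Substituting the value of $\eta$ completes the proof. ∎
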